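\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\newtheorem{definition}[thm]{Definition}

\begin{document}
\title{ADMM for Control Data Scheduling:\\ A Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Collision-free scheduling of control data leads, after relaxation, to the minimization of a strongly convex quadratic under cardinality constraints. Zhong, Yang, Nan, Quevedo, and Shi solve this problem with the alternating direction method of multipliers (ADMM). For a large penalty parameter $\rho$, they prove that the augmented Lagrangian converges, that the increments vanish, and that limit points are $L$-stationary for all $L\geq\rho$. In this article, we give a short and self-contained proof of these results. In a suitable norm, the augmented Lagrangian equals the cost of the feasible iterate plus its squared distance to the unconstrained iterate. The first ADMM step minimizes this sum, and the other two at least halve the distance. The proof applies whenever $\rho$ exceeds the largest eigenvalue of the Hessian, and it also yields convergence of the whole sequence.
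\end{abstract}

\section{Introduction}
When several control loops share a channel, only a few controllers can transmit at a time, and each actuator should be used sparingly. Zhong et al.~\cite{zhong} combine these requirements in one optimization problem and apply ADMM to a relaxation of it. Their main result is convergence to a stationary point, stated in three parts~\cite[Theorems~10, 11, and 16]{zhong}. Since the feasible set is non-convex, the classical theory of ADMM does not cover it. Two lines of argument are available for results of this kind.

\subsubsection{Step-by-Step Estimates}
The first approach estimates the change of the augmented Lagrangian in each of the three updates. The dual update increases it, so this increase is bounded by the primal increment, and the penalty is taken large enough to absorb it. A separate lemma supplies a lower bound. This method was developed by Ames and Hong~\cite{ames}, Hong et al.~\cite{hong}, and Li and Pong~\cite{li}. Huang et al.~\cite{huang} used it for finite feasible sets, with the notion of stationarity considered here. The proof in~\cite{zhong} follows the same route, and then checks stationarity entry by entry through a characterization of Beck and Eldar~\cite{beck}.

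\subsubsection{Envelope Functions}
The second approach converts ADMM into Douglas--Rachford splitting and studies the envelope function that Patrinos et al.~\cite{patrinos} introduced for convex problems. Themelis and Patrinos~\cite{themelis} extended it to non-convex problems and obtained tight parameter ranges. Their work is the closest to ours, and the threshold on $\rho$ used below is due to them. Their descent proof expands the change of the envelope into terms of both signs, which are then balanced by inequalities for smooth functions~\cite[Theorem~4.1]{themelis}.

\begin{table*}[!t]
\small\centering
\caption{Convergence arguments for a strongly convex quadratic cost with Hessian eigenvalues in $[2\underline\omega,2\bar\omega]$. The first three works also cover more general costs.}
\label{tb:summary}
\begin{tabular}{l|l|l|l}
\hline
 & Sufficient penalty & Source of descent & Whole sequence\\ \hline
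Li and Pong~\cite{li} & $\rho>2\sqrt2\,\bar\omega$ & Step-by-step estimates & By the KL inequality\\
Huang et al.~\cite{huang} (finite sets) & $\rho>2\sqrt2\,\bar\omega$ & Step-by-step estimates & Treats limit points\\
Themelis and Patrinos~\cite{themelis} & $\rho>2\bar\omega$ & Envelope expansion & By the KL inequality\\
Zhong et al.~\cite{zhong} & $\rho>4\bar\omega^2/\underline\omega$ & Step-by-step estimates & Treats limit points\\
{\bf This article} & $\rho>2\bar\omega$ & One distance is halved & By finiteness of the schedules\\ \hline
\end{tabular}
\end{table*}

Table~\ref{tb:summary} compares these arguments. Both approaches were designed for general smooth costs, and both reach convergence of the whole sequence through the Kurdyka--\L ojasiewicz (KL) inequality. We keep their Lyapunov function, the augmented Lagrangian, but use the quadratic cost to write it in a form where there is nothing to balance. This article makes two contributions.
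\begin{enumerate}
\item We reduce the analysis to one identity (Lemma~\ref{lemma:v}) and one diagonal linear equation (Lemma~\ref{lemma:u}). For $\rho>2\bar\omega$, descent and the lower bound then form a single chain of inequalities (Theorem~\ref{thm:converge}). No bound on the dual ascent, envelope, or change of algorithm is needed.
\item For the same $\rho$, we prove directly that the whole sequence converges to a point that is $L$-stationary for all $L\geq\rho$ (Theorem~\ref{thm:stationary}). This uses no subsequences, no case distinction, and no KL inequality.
\end{enumerate}
These two theorems contain the three results of~\cite{zhong}. Their proofs do not rely on any cited result.

\emph{Notations:} A prime denotes transposition, $\bm I$ is the identity, and $\|\cdot\|$ is the Euclidean norm. For a symmetric positive definite matrix $\bm M\succ0$, we write $\|\bm x\|_{\bm M}^2=\bm x'\bm M\bm x$. The set of points of a closed set $\mathcal X$ nearest to $\bm y$ in the Euclidean norm is $\mathcal P_{\mathcal X}(\bm y)$.

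\section{Problem Formulation}
\subsection{System Model}
The model of~\cite{zhong} consists of $N$ plants
\begin{equation*}
\bm x_{k+1,i}=\bm A_i\bm x_{k,i}+\bm B_i\tilde{\bm u}_{k,i},\quad k=0,\dots,T-1,
\end{equation*}
with given initial states. The applied input $\tilde{\bm u}_{k,i}\in\mathbb R^{m_i}$ is zero unless controller $i$ transmits at time $k$. A schedule is collision-free if at most $z$ controllers transmit at each time. With $\bm Q_i\succeq0$ and $\bm R_i\succ0$, plant $i$ incurs the cost
\begin{equation*}
J_i=\sum_{k=0}^{T}\bm x_{k,i}'\bm Q_i\bm x_{k,i}+\sum_{k=0}^{T-1}\tilde{\bm u}_{k,i}'\bm R_i\tilde{\bm u}_{k,i}.
\end{equation*}

\subsection{Reformulation}
Stack the inputs of plant $i$ into $\bar{\bm u}_i$, and stack $\bar{\bm u}_1,\dots,\bar{\bm u}_N$ into $\bm u$. The states are affine in the inputs, so up to a constant $J_i=\bar{\bm u}_i'\bm P_i\bar{\bm u}_i+\bm q_i'\bar{\bm u}_i$ with $\bm P_i\succ0$. The relaxed problem~\cite[Eq.~(5)]{zhong} adds the penalties $\alpha_i\|\bar{\bm u}_i\|^2$, where $\alpha_i\geq0$, and reads
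\begin{equation}\label{eq:pb}
\min_{\bm u\in\mathcal X}\ f(\bm u)\triangleq\bm u'\bm H\bm u+\bm q'\bm u.
\end{equation}
Here $\bm H$ is block diagonal with blocks $\bm P_i+\alpha_i\bm I$, the vector $\bm q$ stacks the $\bm q_i$, and $\mathcal X$ is the set of inputs allowed by some collision-free schedule. Each schedule allows a linear subspace of inputs. Hence \eqref{eq:pb} has the following two properties, which are the only ones we use:
\begin{enumerate}
\item {\bf Cost}: $\bm H\succ0$. Its smallest and largest eigenvalues are denoted by $\underline\omega$ and $\bar\omega$.
\item {\bf Constraint}: $\mathcal X$ is nonempty and is a union of finitely many closed convex sets, which we call pieces.
\end{enumerate}

\section{Methodology}
\subsection{ADMM}
Introduce a copy $\bm v$ of $\bm u$ and a penalty $\rho>0$. The augmented Lagrangian is
\begin{equation*}
\mathcal L(\bm u,\bm v,\bm\lambda)=f(\bm u)+\bm\lambda'(\bm u-\bm v)+\frac\rho2\|\bm u-\bm v\|^2
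\end{equation*}
for $\bm v\in\mathcal X$, and $+\infty$ otherwise. From an arbitrary initial point, ADMM iterates
\begin{subequations}\label{eq:admm}
\begin{align}
\bm v^{t+1}&\in\arg\min_{\bm v}\mathcal L(\bm u^t,\bm v,\bm\lambda^t),\label{eq:vstep}\\
\bm u^{t+1}&=\arg\min_{\bm u}\mathcal L(\bm u,\bm v^{t+1},\bm\lambda^t),\label{eq:ustep}\\
\bm\lambda^{t+1}&=\bm\lambda^t+\rho(\bm u^{t+1}-\bm v^{t+1}).\label{eq:lstep}
\end{align}
\end{subequations}

\begin{remark}
The vectors $\bm u,\bm v,\bm\lambda$ are the vectorized matrices $\bm U,\bm V,\bm\Lambda$ of~\cite{zhong}, so our Euclidean norm is the Frobenius norm used there. Step~\eqref{eq:vstep} selects a point of $\mathcal P_{\mathcal X}(\bm u^t+\bm\lambda^t/\rho)$, i.e., it keeps $z$ input blocks of largest norm at each time. Ties may be broken in any way.
\end{remark}

For the rest of this subsection, assume $\rho>2\bar\omega$, so that
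\begin{equation*}
\bm D\triangleq\frac\rho2\bm I-\bm H\succ0.
\end{equation*}
The optimality condition for \eqref{eq:ustep} is $\nabla f(\bm u^{t+1})+\bm\lambda^t+\rho(\bm u^{t+1}-\bm v^{t+1})=\bm0$. With \eqref{eq:lstep}, it gives the familiar relation
\begin{equation}\label{eq:dual}
\bm\lambda^t=-\nabla f(\bm u^t)=-2\bm H\bm u^t-\bm q,\quad t\geq1.
\end{equation}

\subsubsection{Analysis of the $\bm v$-Minimization}
We first move the cost from $\bm u$ to $\bm v$.

\begin{lemma}\label{lemma:v}
For $t\geq1$ and $\bm v\in\mathcal X$,
\begin{equation}\label{eq:identity}
\mathcal L(\bm u^t,\bm v,\bm\lambda^t)=f(\bm v)+\|\bm u^t-\bm v\|_{\bm D}^2.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:dual}, the first two terms of $\mathcal L$ are $f(\bm u^t)+\nabla f(\bm u^t)'(\bm v-\bm u^t)$. As $f$ is quadratic, their sum is $f(\bm v)-\|\bm u^t-\bm v\|_{\bm H}^2$. Adding the third term gives \eqref{eq:identity}.
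\end{proof}

\subsubsection{Analysis of the $\bm u$-Minimization}
Denote the differences between the two copies by
\begin{equation*}
\bm e^t\triangleq\bm u^t-\bm v^{t+1},\qquad \bm r^t\triangleq\bm u^t-\bm v^t.
\end{equation*}
Step~\eqref{eq:ustep} turns the difference $\bm e^t$ into $\bm r^{t+1}$.

\begin{lemma}\label{lemma:u}
For $t\geq1$, we have $\|\bm r^{t+1}\|_{\bm D}\leq\frac12\|\bm e^t\|_{\bm D}$.
\end{lemma}
\begin{proof}
By \eqref{eq:lstep} and \eqref{eq:dual},
\begin{equation*}
\rho\,\bm r^{t+1}=2\bm H(\bm u^t-\bm u^{t+1})=2\bm H(\bm e^t-\bm r^{t+1}).
\end{equation*}
In an orthonormal eigenbasis of $\bm H$ with eigenvalues $\omega_j$, this reads $r_j^{t+1}=\frac{2\omega_j}{\rho+2\omega_j}e_j^t$. Each factor lies in $(0,\frac12)$, and $\bm D$ is diagonal with positive entries in this basis.
\end{proof}

\subsubsection{Interpretation}
The right-hand side of \eqref{eq:identity} is the cost of a collision-free input plus its squared distance to the unconstrained input. The updates act on this sum as follows:
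\begin{itemize}
\item Step~\eqref{eq:vstep} minimizes the sum over all collision-free inputs.
\item Steps~\eqref{eq:ustep} and \eqref{eq:lstep}, taken together, leave the cost unchanged and at least halve the distance.
\end{itemize}
Neither operation increases the sum, which is why no ascent term appears below.

\subsubsection{Theoretical Analysis}
Write $\mathcal L^t\triangleq\mathcal L(\bm u^t,\bm v^t,\bm\lambda^t)$.

\begin{thm}\label{thm:converge}
If $\rho>2\bar\omega$, then $\mathcal L^t$ converges to a finite value. Moreover, $\bm e^t$, $\bm r^t$, and the increments $\bm u^{t+1}-\bm u^t$, $\bm v^{t+1}-\bm v^t$, and $\bm\lambda^{t+1}-\bm\lambda^t$ tend to zero.
\end{thm}
\begin{proof}
For $t\geq1$, Lemmas~\ref{lemma:v} and~\ref{lemma:u} and the minimality in \eqref{eq:vstep} give
\begin{align*}
\inf f\leq\mathcal L^{t+1}&\leq f(\bm v^{t+1})+\tfrac14\|\bm e^t\|_{\bm D}^2\\
&=\mathcal L(\bm u^t,\bm v^{t+1},\bm\lambda^t)-\tfrac34\|\bm e^t\|_{\bm D}^2\\
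&\leq\mathcal L^t-\tfrac34\|\bm e^t\|_{\bm D}^2.
\end{align*}
Since $\inf f$ is finite, $\mathcal L^t$ converges and $\bm e^t\to\bm0$. Then $\bm r^t\to\bm0$ by Lemma~\ref{lemma:u}. The three increments equal $\bm r^{t+1}-\bm e^t$, $\bm r^t-\bm e^t$, and $\rho\,\bm r^{t+1}$, respectively.
\end{proof}

It remains to show that the iterates have a limit and that this limit is stationary in the following sense.

\begin{definition}[$L$-stationarity~\cite{beck}]
Given $L>0$, a point $\bm u$ is $L$-stationary for \eqref{eq:pb} if $\bm u\in\mathcal P_{\mathcal X}\big(\bm u-\nabla f(\bm u)/L\big)$.
\end{definition}

\begin{thm}\label{thm:stationary}
If $\rho>2\bar\omega$, then there is $\bm u^\infty\in\mathcal X$ such that
\begin{equation*}
(\bm u^t,\bm v^t,\bm\lambda^t)\to(\bm u^\infty,\bm u^\infty,-\nabla f(\bm u^\infty)),
\end{equation*}
and $\bm u^\infty$ is $L$-stationary for \eqref{eq:pb} for every $L\geq\rho$.
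\end{thm}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

The hypothesis of~\cite{zhong} is $\rho>\max\{4\bar\omega^2/\underline\omega,2\bar\omega\}$, which implies ours. Thus Theorem~\ref{thm:converge} contains \cite[Theorems~10 and~11]{zhong}, and Theorem~\ref{thm:stationary} contains \cite[Theorem~16]{zhong}. The proof given there starts from a limit point, whereas Theorem~\ref{thm:stationary} also shows that there is exactly one.

\begin{remark}
Several ingredients have earlier sources. The algebra of Lemma~\ref{lemma:v} is that of the surrogate functionals in iterative thresholding~\cite{daubechies,blumensath}. It is also the exact form, for quadratic costs, of the lower bounds in \cite[Proposition~1]{patrinos} and \cite[Proposition~3.3]{themelis}. A fixed metric adapted to a quadratic cost is used for convex problems in~\cite{patrinos}. The Appendix combines vanishing increments with a finite set of candidate limits, as~\cite{beck} does for hard thresholding, and passes to the limit in \eqref{eq:vstep}, as in~\cite{huang}. The simplification here comes from pairing \eqref{eq:identity} with Lemma~\ref{lemma:u}, so that the identity yields the descent as well as the lower bound.
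\end{remark}

\subsection{Reweighted Minimization and Adaptive Penalty}
The implementation in~\cite{zhong} modifies \eqref{eq:admm} in two ways. First, an outer loop replaces $\alpha_i\bm I$ by $\alpha_i\bm W_i$, with positive diagonal weights $\bm W_i$ that stay fixed during each ADMM run. Both theorems apply to such a run if $\rho>2\bar\omega$ holds for the reweighted matrix $\bm H$. We make no claim about the outer loop.

Second, the penalty grows by the rule $\rho^{t+1}=\min\{\theta\rho^t,\rho_{\max}\}$, with $\rho^0>0$ and $\theta>1$. It reaches $\rho_{\max}$ after finitely many iterations. Our initial point is arbitrary, so we may start counting there. Hence both theorems hold with $\rho=\rho_{\max}$, provided $\rho_{\max}>2\bar\omega$.

\section{Case Study}
For general problems, the threshold is known to be tight~\cite{themelis}, and $\rho$-stationary points may fail to exist below it~\cite{huang}. The following instance shows that the same happens within the scheduling model.

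Take $N=2$ scalar plants with $T=z=1$, $A_i=B_i=Q_i=R_i=1$, $\alpha_i=0$, and $x_{0,i}=-2$. Then $\mathcal X$ is the union of the two coordinate axes, $\nabla f(\bm u)=4(u_1-1,u_2-1)$, and $2\bar\omega=4$.
\begin{itemize}
\item Suppose that $(s,0)$ is $\rho$-stationary, i.e., it is a projection of $\big(s-4(s-1)/\rho,\ 4/\rho\big)$ onto $\mathcal X$. This forces $s=1$, and then $1\geq4/\rho$. The other axis is symmetric. For $\rho<4$ there is therefore no $\rho$-stationary point.
\item For $\rho=4$, relation \eqref{eq:dual}, which holds for any $\rho>0$, gives $\bm u^t+\bm\lambda^t/\rho=(1,1)$ for all $t\geq1$. The ties can be broken so that $\bm v^t$ alternates between $(1,0)$ and $(0,1)$.
\end{itemize}
On this instance, the conclusion of Theorem~\ref{thm:stationary} thus holds for every run of \eqref{eq:admm} exactly when $\rho>2\bar\omega$.

\section{Conclusion}
We proved that, for $\rho>2\bar\omega$, the ADMM iterates for the relaxed scheduling problem of~\cite{zhong} converge to a point that is $L$-stationary for all $L\geq\rho$. The proof measures distances with the matrix $\frac\rho2\bm I-\bm H$, which turns each iteration into a minimization followed by a contraction. It depends on the cost being quadratic, so it does not replace the general theories of~\cite{li,themelis}. The convergence of the outer reweighting loop is a question for further study.

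\appendix[Proof of Theorem~\ref{thm:stationary}]
\noindent\underline{\it Existence of the limit:}
For $t\geq1$, choose a piece of $\mathcal X$ that contains $\bm v^{t+1}$, and let $\bm p^t$ be the unique minimizer of $f$ on it. By Lemma~\ref{lemma:v}, $\bm v^{t+1}$ minimizes $f(\bm v)+\|\bm u^t-\bm v\|_{\bm D}^2$ on the same convex piece. With $\bm b=\bm v^{t+1}-\bm p^t$, the two first-order conditions give
\begin{equation*}
\bm b'\big(\nabla f(\bm v^{t+1})-2\bm D\bm e^t\big)\leq0\leq\bm b'\nabla f(\bm p^t).
\end{equation*}
Since $\nabla f(\bm v^{t+1})-\nabla f(\bm p^t)=2\bm H\bm b$, we get $\bm b'\bm H\bm b\leq\bm b'\bm D\bm e^t$, and so $\underline\omega\|\bm b\|\leq\|\bm D\bm e^t\|$. Theorem~\ref{thm:converge} now gives $\bm v^{t+1}-\bm p^t\to\bm0$, and hence $\bm p^{t+1}-\bm p^t\to\bm0$. But $\bm p^t$ takes finitely many values, at most one for each piece. It is therefore eventually equal to some $\bm u^\infty\in\mathcal X$. Thus $\bm v^t\to\bm u^\infty$ and $\bm u^t=\bm v^t+\bm r^t\to\bm u^\infty$. By \eqref{eq:dual}, $\bm\lambda^t\to-\bm g$, where $\bm g\triangleq\nabla f(\bm u^\infty)$.

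\smallskip
\noindent\underline{\it Stationarity:}
Fix $\bm w\in\mathcal X$. Letting $t\to\infty$ in $\mathcal L(\bm u^t,\bm v^{t+1},\bm\lambda^t)\leq\mathcal L(\bm u^t,\bm w,\bm\lambda^t)$ gives
\begin{equation*}
0\leq\bm g'(\bm w-\bm u^\infty)+\frac\rho2\|\bm w-\bm u^\infty\|^2.
\end{equation*}
This remains true when $\rho$ is replaced by any $L\geq\rho$. With $\bm y=\bm u^\infty-\bm g/L$, the right-hand side then equals $\frac L2\big(\|\bm w-\bm y\|^2-\|\bm u^\infty-\bm y\|^2\big)$. As $\bm w\in\mathcal X$ was arbitrary, $\bm u^\infty\in\mathcal P_{\mathcal X}(\bm y)$.\hfill$\square$

\end{document}
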